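# On the existence of sparse near-optimal solutions to stochastic stress-constrained truss problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many bars are needed in a nearly optimal solution to the stochastic stress-constrained truss problem of Evgrafov and Patriksson. Let the structure have $k$ degrees of freedom and arbitrary kinematic matrices, and let the random load span a space of dimension $d$. Some optimal design has at most $kd$ bars, and $4k$ bars suffice if the weight may be $2\sqrt d$ times the optimum. We prove that, for each fixed $\theta<1/2$, order $kd$ bars can be necessary to come within a factor $d^\theta$ of the optimum. With $L\le k$ load cases, a constant-factor approximation can require order $kL^{1-\eta}$ bars, for each fixed $\eta\in(0,1)$. We also construct plane ground structures with at most $k$ joints, with crossing bars allowed, in which every design within a factor $k^\theta$ of the optimum has at least $k^2/(\log k)^{C(\theta)}$ bars.

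**Keywords:** Stochastic programming, equilibrium constraints, truss topology optimization, stress constraints, sparsification, Kashin splitting.

## 1 Introduction

A truss of minimal weight under stress constraints and a random load solves a stochastic mathematical program with equilibrium constraints. Evgrafov and Patriksson proved that such a truss exists for an arbitrary load distribution, provided that the problem is feasible (Ref. 1, Proposition 4.1). We ask whether it can be chosen to have few bars, and if not, how much extra weight buys a design that does.

Let $(\Omega,\mathfrak S,\mathrm P)$ be a complete probability space and $F:\Omega\to\mathbb R^k$ a measurable load. A *ground structure* is a finite family of vectors $b_i\in\mathbb R^k$, the transposed kinematic matrices of Ref. 1. The number $b_i^Tu$ is the strain of bar $i$ under the displacement $u$. With Young's modulus and the allowable stress scaled to one, the problem is:

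$$
\begin{aligned}
&\min_{(x,s(\cdot))}\ 1^Tx\\
&\text{s.t.}\ \begin{cases}x\ge0,\quad |s(\omega)|\le x,&\text{P-a.s.},\\ s(\omega)\in\arg\min_s\big\{\tfrac12\sum_i s_i^2/x_i\ \big|\ \sum_i s_ib_i=F(\omega)\big\},&\text{P-a.s.}\end{cases}
\end{aligned}\tag{$\mathcal W$}
$$

Here $x_i$ is the volume of bar $i$, and $s_i^2/0$ is read as $0$ if $s_i=0$ and as $\infty$ otherwise. Bar $i$ is *present* if $x_i>0$. A feasible design is *$\Lambda$-optimal* if its weight $1^Tx$ is at most $\Lambda$ times the optimal value $\operatorname{val}(\mathcal W)$. The *dimension of the load* is that of the linear span of the support of its distribution.

Let $N(k,d,\Lambda)$ be the least $m$ such that every feasible instance with at most $k$ degrees of freedom, and a load of dimension at most $d$, has a $\Lambda$-optimal design with at most $m$ bars.

For a single load, $k$ bars suffice at the optimum (Ref. 2). For two loads the optimum is in general statically indeterminate, and a procedure for removing redundant bars is given in Ref. 3. For the convex relatives of $(\mathcal W)$, sparsification theory gives bounds that do not depend on the loads at all. With $O(k/\varepsilon^2)$ bars one can match all compliances within a factor $1+\varepsilon$ (Refs. 4, 5). The same number suffices for a $(1+\varepsilon)$-optimal *plastic* design, in which $s(\omega)$ must balance the load but need not minimize the energy (Ref. 6, improving Ref. 7; see Remark 3.1).

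We show that the equilibrium constraint destroys this property. For $1\le d\le k$ and $0\le\theta<1/2$,

$$
c(\theta)\,kd\le N(k,d,d^\theta)\le kd,\qquad\text{whereas}\qquad N(k,d,2\sqrt d)\le4k, \tag{1}
$$

with $c(\theta)>0$. Thus, in the worst case, accepting a factor $d^{0.49}$ in weight saves only a constant factor in the number of bars. The lower bound is the main result. We know of no earlier lower bound superlinear in $k$ for constant-factor approximations to $(\mathcal W)$.

The paper is organized as follows. Section 2 describes the feasible designs in terms of displacements. Section 3 derives the upper bounds in (1) from known tools. Section 4 proves the lower bound, with variants for a tolerance $c\sqrt d$ and for finitely many load cases. In section 5 the construction is carried over to pin-jointed trusses in the plane.

## 2 Feasibility

Let $K(x):=\sum_ix_ib_ib_i^T$ be the stiffness matrix. We say that $x\ge0$ *carries* $f\in\mathbb R^k$ if there is a $u$ with $K(x)u=f$ and $|b_i^Tu|\le1$ for all present bars. We write $[m]:=\{1,\dots,m\}$.

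**Proposition 2.1 (Feasible designs).**

1. *A design is feasible in $(\mathcal W)$ if and only if it carries every point of the support of the distribution of $F$.*
2. *Let $Q\in\mathbb R^{k\times q}$. A design $x$ carries $Q\zeta$ for all $\zeta\in\{-1,1\}^q$ if and only if there is a matrix $U$ with $K(x)U=Q$ and $\|b_i^TU\|_1\le1$ for all present bars. It then carries $Q\zeta$ for all $\zeta\in[-1,1]^q$.*

*Proof.* The stress constraint forces $s_i=0$ in absent bars. By the multiplier rule, such a vector $s$ solves the lower-level problem for the load $f$ exactly when $s_i=x_ib_i^Tu$ for some $u$ with $K(x)u=f$.

If $K(x)u=0$, then $b_i^Tu=0$ for all present bars. Their strains are therefore linear functions of $f$ on the range of $K(x)$. It follows that the set of carried loads is closed and that $s$ depends measurably on the load, which gives the first claim. The second follows from the same linearity, since the maximum of $|b_i^TU\zeta|$ over the cube, or over its vertices, is $\|b_i^TU\|_1$. □

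Absent bars impose no strain constraint. A lower bound must therefore allow for designs that escape a constraint by deleting the bar.

## 3 Existence of sparse solutions

We use the following form of the theorem of Batson, Spielman, and Srivastava (Ref. 4). It is the dual set spectral–Frobenius lemma of Ref. 5.

**Theorem 3.1 (Sparsification).** *Let finitely many vectors $z_i\in\mathbb R^r$ satisfy $\sum_iz_iz_i^T=I$, let $a_i\ge0$, and let $m>r$ be an integer. Then there are $\pi_i\ge0$, at most $m$ of them nonzero, with $\sum_i\pi_iz_iz_i^T\succeq(1-\sqrt{r/m})^2I$ and $\sum_i\pi_ia_i\le\sum_ia_i$.*

The first part of the next theorem is a standard basic-solution argument. The second uses the familiar relation between weighted compliance and stress design (cf. Ref. 8).

**Theorem 3.2 (Upper bounds).** *Suppose that $(\mathcal W)$ is feasible and that the load has dimension $d\ge1$. Then:*

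1. *some optimal design has at most $kd-d(d-1)/2$ bars;*
2. *for every integer $m>k$, some feasible design has at most $m$ bars and weight at most $\sqrt d\,(1-\sqrt{k/m})^{-1}\operatorname{val}(\mathcal W)$.*

*Proof.* Let $x$ be an optimal design (Ref. 1, Proposition 4.1), and put $V:=1^Tx$.

Let the columns of $Q$ be a basis of the span of the loads, and solve $K(x)U=Q$. Every $y\ge0$ that uses only bars of $x$ and satisfies $K(y)U=Q$ is feasible, because it admits the same displacements. The matrices $b_ib_i^TU$ lie in the space $\{M\in\mathbb R^{k\times d}\mid U^TM\text{ is symmetric}\}$. As $U$ has rank $d$, this space has dimension $kd-d(d-1)/2$. A basic optimal solution to the linear program of minimizing $1^Ty$ over such $y$ proves the first claim.

The support of the load is compact, since $x$ carries it. Apply John's theorem (Ref. 9) to its symmetric convex hull. We may then choose $Q$ so that the ellipsoid $\{Q\zeta\mid\|\zeta\|_2\le1\}$ contains the support and $QQ^T=\sum_jc_jf_jf_j^T$, where the $f_j$ lie in the support, $c_j\ge0$, and $\sum_jc_j=d$. A carried load has compliance $f^TK(x)^+f=\sum_ix_i(b_i^Tu)^2\le V$. Hence

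$$
\operatorname{tr}\big(Q^TK(x)^+Q\big)\le dV. \tag{2}
$$

Put $\gamma:=1-\sqrt{k/m}$. Apply Theorem 3.1 in the range of $K(x)$, with $z_i=\sqrt{x_i}\,(K(x)^+)^{1/2}b_i$ and $a_i=x_i$. The design $x_i':=\pi_ix_i$ has at most $m$ bars, weight at most $V$, and $K(x')\succeq\gamma^2K(x)$. The rows $S_i':=x_i'b_i^TK(x')^+Q$ satisfy $\sum_ib_iS_i'=Q$, and the Cauchy–Schwarz inequality gives

$$
\sum_i\|S_i'\|_2\le\Big(1^Tx'\cdot\operatorname{tr}\big(Q^TK(x')^+Q\big)\Big)^{1/2}\le\sqrt d\,V/\gamma .
$$

Now minimize $\sum_i\|S_i\|_2$ subject to $\sum_ib_iS_i=Q$, using only the bars of $x'$. At a minimizer there is a multiplier $U$ with $b_i^TU=S_i/\|S_i\|_2$ whenever $S_i\ne0$. The design $y_i:=\|S_i\|_2$ then satisfies $K(y)U=Q$, and $\|b_i^TU\|_2=1$ for its present bars. Thus it carries the whole ellipsoid, and its weight is at most $\sqrt d\,V/\gamma$. □

**Remark 3.1.** A design is plastically feasible when the zonotope $\sum_ix_i[-b_i,b_i]$ contains the support of the load. By Theorem 1 in Ref. 6, the rows of any matrix $A$ with $r$ columns can be reweighted, with $O(r/\varepsilon^2)$ nonzero weights, so that $\|Az\|_1$ is preserved within a factor $1\pm\varepsilon$ for all $z$. For the rows $x_i(b_i^T,1)$ this preserves both the support function of the zonotope and the weight. This gives the bound for plastic designs quoted in section 1.

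**Remark 3.2.** If the symmetric convex hull of the support is an ellipsoid, then (2) holds with $V$ in place of $dV$, and the factor $\sqrt d$ disappears. The lower bounds below use other supports.

## 4 Nonexistence of sparse solutions

We shall attach a dense family of bars, the *web*, to very thin bars, the *gauges*, which become overstressed when any web bar is removed. The difficulty is that the designer may delete a gauge or thicken it, and either change appears to cost almost nothing. We prevent both by a hierarchy of gauges. Altering one level produces forces that the preceding, thicker level cannot bear.

### 4.1 Splittings

An orthogonal decomposition $\mathbb R^m=Z\oplus Z^\perp$ is a *$\Gamma$-splitting* if

$$
\|z\|_2\le\Gamma m^{-1/2}\|z\|_1\qquad\text{for all }z\in Z\cup Z^\perp .
$$

The first part of the next theorem is due to Kashin (Ref. 10). The second is a weakened form of the splitting theorem for bounded orthonormal systems in Ref. 11, and is needed only in section 5.

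**Theorem 4.1 (Splittings).** *There are absolute constants $\Gamma_0$ and $C_0$ such that:*

1. *for every even $m$, the space $\mathbb R^m$ has a $\Gamma_0$-splitting;*
2. *for every power of two $m\ge2$, the Walsh basis of $\mathbb R^m$ can be divided into two sets whose spans form a $(C_0\log m)$-splitting.*

As is well known, such inequalities survive the erasure of a few coordinates. If $|I|\le m/(4\Gamma^2)$, then $\sum_{j\in I}|z_j|\le\sqrt m\,\|z\|_2/(2\Gamma)$, and therefore

$$
\|z\|_2\le2\Gamma m^{-1/2}\sum_{j\notin I}|z_j|,\qquad z\in Z\cup Z^\perp. \tag{3}
$$

### 4.2 The ground structure

Let $\Gamma,\lambda,g\ge1$ be real numbers, let $t\ge1$ and $D\ge1$ be integers, and let $n$, $q$, and $1/\delta$ be powers of two. We assume that

$$
\delta\le\frac1{16\Gamma^2},\qquad D\le n,\qquad q\le\delta^{t+1}n,\qquad \sqrt q\ge7\lambda g\delta^{-5},\qquad g^t\ge n^5. \tag{4}
$$

Put $n_l:=\delta^ln$, and suppose that $\Gamma$-splittings $\mathbb R^{n_l}=Z_l\oplus Z_l^\perp$ are given for $l=0,\dots,t$. Define

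$$
G_l:=[n_l]\setminus[n_{l+1}],\qquad\nu_l:=g^{-l},\qquad\rho:=\frac{\delta}{6\Gamma},\qquad\beta:=\frac1{24\Gamma\lambda n^{5/2}} .
$$

The *class* $c(j)\in[q]$ of an index $j$ is its residue modulo $q$. Each class has exactly $n_l/q$ members in $[n_l]$.

A displacement is a tuple

$$
u=(\tau,w_0,\dots,w_t,v)\in\mathbb R^q\times Z_0\times\dots\times Z_t\times\mathbb R^D,
$$

so there are at most $4n$ degrees of freedom. We set $w_{-1}:=0$. The table defines the bars and a reference design $x^0$.

| Bar | Strain $b_i^Tu$ | Volume $x_i^0$ |
|---|---|---|
| drive bar $c\in[q]$ | $\tau_c$ | $n/q$ |
| gauge $j\in G_l$, $0\le l\le t$ | $\tau_{c(j)}+w_{l,j}+\rho\,w_{l-1,j}$ | $\nu_l$ |
| web bar $(a,p)\in[D]\times[n_{t+1}]$ | $v_a+\beta\,w_{t,p}$ | $1/n$ |

Let $U^0$ map $(\zeta,\xi)\in\mathbb R^q\times\mathbb R^D$ to the displacement with $\tau=\zeta$, $v=\xi$, and all $w_l=0$. Put $Q:=K(x^0)U^0$. Under $U^0(\zeta,\xi)$ every strain equals one coordinate of $(\zeta,\xi)$. Hence $x^0$ carries all loads in $Q[-1,1]^{q+D}$. Its weight is at most $3n$.

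**Proposition 4.1 (Every web bar is needed).** *Assume (4). Let $x$ be a design of weight at most $\lambda n$ that carries the $2^q+D$ loads*

$$
Q(\zeta,0),\quad\zeta\in\{-1,1\}^q,\qquad\text{and}\qquad Q(0,e_a),\quad a\in[D]. \tag{5}
$$

*Then all $\delta^{t+1}nD$ web bars are present in $x$.*

*Proof.* By (4),

$$
\sqrt q\ge108\,\Gamma^2\lambda g\,\delta^{-4}. \tag{6}
$$

*Equilibrium.* Suppose that $K(x)u=Qz$. Let $y_i:=x_ib_i^Tu-x_i^0b_i^TU^0z$ be the difference between the actual and the reference force in bar $i$. Then $\sum_iy_ib_i=0$. The $w_l$-component of this equation says that $r_l\in Z_l^\perp$, where $r_l\in\mathbb R^{n_l}$ is given by

$$
r_{l,j}:=\begin{cases}y_j,&j\in G_l,\\ \rho\,y_j,&l<t,\ j\in G_{l+1},\\ \beta\sum_ay_{(a,j)},&l=t,\ j\in[n_{t+1}],\\ 0,&\text{otherwise.}\end{cases} \tag{7}
$$

Consider first the loads $Q(e_c,0)$, $c\in[q]$, and call the $c$th of them *load $c$*. Fix a displacement for each. Let $H_l$ and $R_l$ be the $n_l\times q$ matrices whose columns are the resulting vectors $w_l$ and $r_l$. Let $Y_j\in\mathbb R^q$ list the values of $y_j$ for gauge $j$, and put $\Delta_j:=|Y_{j,c(j)}|$.

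By Proposition 2.1, the $q$ strains of any present bar have absolute sum at most one. Thus $\|Y_j\|_1\le x_j+\nu_l$ for $j\in G_l$. If this gauge is absent, then $\Delta_j=\nu_l$.

For an $n_l\times q$ matrix $M$ with rows $M_j$ and columns $M^c$, put $\langle M\rangle:=n_l^{-1/2}\sum_c\|M^c\|_2$. The Cauchy–Schwarz inequality gives

$$
\sum_j\|M_j\|_1\le n_l\langle M\rangle,\qquad\sum_j|M_{j,c(j)}|\le\frac{n_l\langle M\rangle}{\sqrt q}. \tag{8}
$$

If $M$ is $H_l$ or $R_l$, and $I\subset[n_l]$ has at most $4\delta n_l$ elements, then (3) gives

$$
\langle M\rangle\le\frac{2\Gamma}{n_l}\sum_{j\in[n_l]\setminus I}\|M_j\|_1. \tag{9}
$$

*Step 1: most drive bars are strained by their own load.* Apply (8) and (9) to $R_l$ with $I=[n_{l+1}]$. This yields $\sum_{j\in G_l}\Delta_j\le2\Gamma q^{-1/2}\sum_{j\in G_l}(x_j+\nu_l)$. Summing over $l$ and using (6), we obtain

$$
\sum_{\text{all gauges }j}\Delta_j\le\frac{4\Gamma\lambda n}{\sqrt q}\le\frac{\delta n}4. \tag{10}
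$$

Call a class $c$ *good* if $\sum_{c(j)=c}\Delta_j\le n/(2q)$ and drive bar $c$ has volume at most $2\lambda n/(\delta q)$. Each condition fails for at most $\delta q/2$ classes.

For a good class, the $\tau_c$-component of the equilibrium equation shows that the force in drive bar $c$ under load $c$ is at least $n/(2q)$. Hence this bar is present, and

$$
\tau_c\ge\frac{\delta}{4\lambda}\qquad\text{under load }c. \tag{11}
$$

*Step 2: most gauges are present and thin.* We prove the following three statements by induction on $l=0,\dots,t$:

- (A$_l$) $\sum_{j\in G_l}\Delta_j\le\delta\nu_ln_l$.
- (B$_l$) $\langle H_l\rangle\le6\Gamma$.
- (C$_l$) There is a set $J_l$ with $[n_{l+1}]\subset J_l\subset[n_l]$ and $|J_l|\le4\delta n_l$, such that $\sum_{j\in[n_l]\setminus J_l}(x_j+\nu_l)\le9\lambda\delta^{-1}\nu_ln_l$.

Statement (A$_0$) follows from (10). Assume (A$_l$), and also (B$_{l-1}$) if $l\ge1$. Put $H_{-1}:=0$. Since $6\Gamma\rho\,n_{l-1}=n_l$, the inequalities (8) give

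$$
\rho\sum_{j\in G_l}\|(H_{l-1})_j\|_1\le n_l,\qquad\rho\sum_{j\in G_l}|(H_{l-1})_{j,c(j)}|\le\frac{n_l}{\sqrt q}. \tag{12}
$$

By (A$_l$), at most $\delta n_l$ gauges in $G_l$ are absent. Let $I_l\subset[n_l]$ consist of these gauges, the indices whose class is not good, and $[n_{l+1}]$. Then $|I_l|\le3\delta n_l$. For $j\in[n_l]\setminus I_l$, both gauge $j$ and drive bar $c(j)$ are present. Subtracting their strains gives

$$
\|(H_l)_j\|_1\le2+\rho\|(H_{l-1})_j\|_1. \tag{13}
$$

By (12), these norms sum to at most $3n_l$. Now (9) yields (B$_l$).

Under load $c(j)$, the strain of gauge $j\in G_l$ is $\tau_{c(j)}+\phi_j$, where $\phi_j:=(H_l)_{j,c(j)}+\rho(H_{l-1})_{j,c(j)}$. By (8), (12), and (B$_l$), we have $\sum_{j\in G_l}|\phi_j|\le7\Gamma n_l/\sqrt q$. By (6), the number of $j\in G_l$ with $|\phi_j|>\delta/(8\lambda)$ is therefore at most

$$
\frac{56\,\Gamma\lambda\,n_l}{\delta\sqrt q}\le\delta n_l .
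$$

Add these indices to $I_l$ to obtain $J_l$. For $j\in[n_l]\setminus J_l$, the strain of gauge $j$ under load $c(j)$ is at least $\delta/(8\lambda)$ by (11), while its force is at most $\nu_l+\Delta_j$. Hence

$$
x_j\le8\lambda\delta^{-1}(\nu_l+\Delta_j).
$$

Summing, and using (A$_l$) and $\delta\le1/16$, we obtain (C$_l$).

Finally, let $l<t$. By (9) and (C$_l$), we have $\langle R_l\rangle\le18\Gamma\lambda\delta^{-1}\nu_l$. Then (7), (8), and (6) give

$$
\sum_{j\in G_{l+1}}\Delta_j\le\frac{n_l\langle R_l\rangle}{\rho\sqrt q}\le\frac{108\,\Gamma^2\lambda g}{\delta^3\sqrt q}\,\nu_{l+1}n_{l+1}\le\delta\,\nu_{l+1}n_{l+1}.
$$

This is (A$_{l+1}$), and the induction is complete.

*Step 3: the web.* Suppose that web bar $(a,p)$ is absent. From now on, $u$ and $r_t$ refer to the load $Q(0,e_a)$.

Every present bar has strain at most one in absolute value. As in (13), we have $|w_{l,j}|\le2+\rho|w_{l-1,j}|$ for $j\in[n_l]\setminus I_l$. The argument for (B$_l$), applied to this single column, gives $\|w_l\|_2\le6\Gamma\sqrt{n_l}$ for all $l$. In particular, $\|w_t\|_\infty\le6\Gamma\sqrt n$.

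The reference forces in the gauges now vanish, so $|r_{t,j}|\le x_j$ for $j\in G_t$. By (3) and (C$_t$),

$$
\|r_t\|_2\le18\,\Gamma\lambda\delta^{-1}g^{-t}\sqrt n. \tag{14}
$$

For $a'\ne a$, the $v_{a'}$-component of the equilibrium equation reads $\sum_{p'}x_{(a',p')}(v_{a'}+\beta w_{t,p'})=0$. If any of these bars is present, then $|v_{a'}|\le\beta\|w_t\|_\infty$. In either case, the force in bar $(a',p)$ has absolute value at most $2\beta\|w_t\|_\infty\,x_{(a',p)}$. The sum of these bounds over $a'\ne a$ is at most

$$
2\beta\cdot6\Gamma\sqrt n\cdot\lambda n=\frac1{2n}.
$$

These bars have reference force zero. Bar $(a,p)$ has force zero and reference force $1/n$. Hence $|r_{t,p}|\ge\beta/(2n)$ by (7). Comparison with (14) gives

$$
g^t\le864\,\Gamma^2\lambda^2\delta^{-1}n^4\le54\lambda^2\delta^{-2}n^4<qn^4\le n^5,
$$

which contradicts (4). □

### 4.3 Lower bounds

**Theorem 4.2 (Lower bounds).** *For ground structures with arbitrary vectors $b_i$, the following statements hold.*

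1. *For every $\theta\in[0,1/2)$ there is a $c>0$ such that $N(k,d,d^\theta)\ge ckd$ whenever $1\le d\le k$.*
2. *For every $\eta\in(0,1)$ there is a $c>0$ such that $N(k,d,c\sqrt d)\ge ckd^{1-\eta}$ whenever $d$ is sufficiently large and $k\ge d^2$.*
3. *For every $\Lambda\ge1$ and $\eta\in(0,1)$ there is a $c>0$ with the following property. Whenever $1\le L\le k$, there is a feasible instance with at most $k$ degrees of freedom and a load taking at most $L$ values, in which every $\Lambda$-optimal design has at least $ckL^{1-\eta}$ bars.*

*Proof.* Take $\Gamma=\Gamma_0$, and fix a power $\delta$ of $1/2$ with $\delta\le1/(16\Gamma^2)$. Suppose that (4) holds and that $4n\le k$.

Form $r:=\lfloor k/(4n)\rfloor\ge k/(8n)$ uncoupled copies of the ground structure, and apply the same random load $Q(\zeta,\xi)$ to each. For claims 1 and 2, let $(\zeta,\xi)$ be uniform on $[-1,1]^{q+D}$. For claim 3, let the load be uniform on the set (5).

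The optimal value is at most $3nr$. A $(\lambda/6)$-optimal design thus has weight at most $\lambda nr/2$, so at least half of the copies have weight at most $\lambda n$. By Proposition 4.1, the number of its bars is at least

$$
\delta^{t+1}kD/16. \tag{15}
$$

It remains to choose the parameters. Bounded values of $d$ in claim 1, and of $L$ in claim 3, are covered by decreasing $c$: the bars $b_i=e_i$, $i\in[k]$, are all needed to carry the single load $(1,\dots,1)$. So we may assume that $d$ and $L$ are large.

For claim 1, put $\alpha:=(1/2-\theta)/2$ and $t:=\lceil6/\alpha\rceil$. Let $n$ be the largest power of two with $4n\le d$, and set

$$
q=D:=\delta^{t+1}n,\qquad g:=q^\alpha,\qquad\lambda:=6d^\theta .
$$

Then $q$ and $n$ are of order $d$. Since $\theta+\alpha<1/2$ and $g^t\ge q^6$, conditions (4) hold for large $d$. The load has dimension at most $2q\le d$, and (15) is of order $kd$.

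For claim 2, let $q=D$ be the largest power of two with $2q\le d$, and set

$$
t:=\Big\lceil\frac{\eta\log q}{\log(1/\delta)}\Big\rceil,\qquad n:=\delta^{-t-1}q,\qquad g:=\delta^{-10/\eta},\qquad\lambda:=\frac{\delta^5\sqrt q}{7g}.
$$

For large $d$ we have $\lambda\ge6$ and $n\le\delta^{-2}q^{1+\eta}\le q^2$. Thus $4n\le d^2\le k$ and $g^t\ge q^{10}\ge n^5$, so (4) holds. The tolerance $\lambda/6$ is of order $\sqrt d$, and (15) is at least $\delta^2kq^{1-\eta}/16$.

For claim 3, set $\lambda:=6\Lambda$ and $g:=\delta^{-5/\eta}$, and fix a power of two $q$ with $\sqrt q\ge7\lambda g\delta^{-5}$. This $q$ does not depend on $L$. Let $n=D$ be the largest power of two with $4n\le L$, and put $t:=\lceil\eta\log n/\log(1/\delta)\rceil$. Then $g^t\ge n^5$ and $\delta^{t+1}n\ge\delta^2n^{1-\eta}$. For large $L$, conditions (4) hold and $2^q+D\le L$. The bound (15) is at least $\delta^2kn^{1-\eta}/16$. □

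Claim 1 and Theorem 3.2 prove (1). Claim 2 shows that, for $k\ge d^2$, the tolerance $2\sqrt d$ in (1) is the smallest that guarantees $O(k)$ bars, up to a constant factor. Claim 3 should be compared with the upper bound $kL$ from Theorem 3.2.

## 5 Application to plane trusses

The vectors $b_i$ of section 4 are admissible in the model of Ref. 1, but they do not come from a geometry. In a *plane ground structure* the joints are points of $\mathbb R^2$, some of which are fixed supports. A bar between joints $P$ and $P'$ with displacements $u_P$ and $u_{P'}$ has strain $(P-P')^T(u_P-u_{P'})/\|P-P'\|_2^2$. Bars may cross without forming a joint.

We realize the strains of section 4 by a small linkage. Computing with linkages is an old idea, going back to Kempe; see Ref. 12 for the synthesis of linear elastic networks. Here the linkage must have few joints, and this is the reason for using the Walsh basis.

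**Theorem 5.1 (Plane trusses).** *For every $\theta\in[0,1/2)$ there is a constant $C$ such that, for all sufficiently large $k$, the following holds. There is a feasible instance of $(\mathcal W)$ on a plane ground structure with at most $k$ joints in which every $k^\theta$-optimal design has at least $k^2/(\log k)^C$ bars. The load is a linear combination of independent, uniformly distributed random variables.*

*Proof.* *Parameters.* Let $n$ be a large power of two. Use the Walsh splittings of Theorem 4.1 with $\Gamma:=C_0\log n$, and let $\delta$ be the largest power of $1/2$ not exceeding $1/(16\Gamma^2)$. Put

$$
\alpha:=(1/2-\theta)/2,\qquad t:=\lceil5/\alpha\rceil,\qquad g:=n^\alpha,\qquad q=D:=\delta^{t+1}n,\qquad\lambda:=7k^\theta .
$$

The structure below has $O(n\log n)$ joints, so we can take $n$ of order $k/\log k$. Since $\theta+\alpha<1/2$, conditions (4) hold for large $k$. The web has $q^2\ge k^2/(\log k)^C$ bars.

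As coordinates of $u$ we take $\tau$, $v$, and the Walsh coefficients of the $w_l$. Using the fast Walsh transform, $O(n\log n)$ additions and scalar multiplications compute the strains of all drive bars and gauges, and the numbers $-\beta w_{t,p}$. None of these operations involves $v$.

*The linkage.* We call the bars of the linkage *links*, and first describe its motion when no link elongates. A *slider* is a joint tied to a support by a horizontal link. It moves vertically, and its displacement is its *value*.

Start with one slider for each coordinate of $u$. Every further free joint is attached by exactly two nonparallel links to earlier joints or to supports, in one of three ways.

- *Copying.* A new slider joined to an earlier slider by a nonhorizontal link has the same value. A new slider joined to any joint by a vertical link records that joint's vertical displacement.
- *Scaling.* Place a joint at offset $(1,1)$ from a slider of value $a$. Link it to that slider and, in the direction $(\gamma,\gamma-1)$, to a support. Its vertical displacement is $\gamma a$.
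- *Averaging.* Link a joint to sliders at offsets $(-1,-1)$ and $(1,-1)$ from it. Its vertical displacement is the mean of their values.

Values can be copied to any location, so each arithmetic operation takes a bounded number of new, distinct joints.

Now allow the links to elongate. Adding the joints in order shows that the joint displacements are in linear bijection with the pairs $(u,z)$, where $u$ lists the vertical displacements of the initial sliders and $z$ lists the link elongations.

Shrink the linkage by a factor $\varepsilon$ about the origin, and translate the sliders of the $v_a$, with their supports, by $(0,1)$. The directions of the links are unchanged, so the bijection does not depend on $\varepsilon$. Link $r$ has length $\varepsilon\ell_r$, with $\ell_r$ fixed, and strain $z_r/(\varepsilon\ell_r)$.

*The long bars.* Realize each drive bar and gauge as a vertical bar of length one, from the slider that computes its strain down to a new support. Realize web bar $(a,p)$ as the bar from the slider with value $-\beta w_{t,p}$ to the slider of $v_a$. All sliders move vertically when $z=0$. The strain of long bar $i$ is therefore exactly

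$$
\kappa_i\,b_i^Tu+h_i^Tz, \tag{16}
$$

where the scalar $\kappa_i$ tends to one and the vector $h_i$ stays bounded as $\varepsilon\to0$.

*The load.* The reference design gives the long bars the volumes $x^0$, and each link the volume $\sqrt\varepsilon$. Apply its stiffness matrix to the $q+D$ displacements $(U^0e_c,0)$, and to one *extra* displacement with $u=0$ and $z_r=\varepsilon\ell_r$ for all $r$. Let $F$ be the linear combination of these $q+D+1$ loads with independent coefficients uniform on $[-1,1]$.

Over these displacements, the absolute strains sum to $1$ in each link and to $1+o(1)$ in each long bar. For small $\varepsilon$, twice the reference design is therefore feasible, and $\operatorname{val}(\mathcal W)\le7n$. It suffices to show that, for small $\varepsilon$, every feasible design of weight at most $\lambda n$ contains all web bars.

*Passage to the limit.* Suppose not. Along a sequence $\varepsilon\to0$ we find convergent feasible designs $x^\varepsilon$ of weight at most $\lambda n$, all with the same present bars and lacking a web bar. Under the extra load, the $z_r$-component of the equilibrium equation is

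$$
\frac{s_r-\sqrt\varepsilon}{\varepsilon\ell_r}+\sum_{\text{long bars }i}h_{i,r}\,(s_i-s_i^0)=0,
$$

where $s^0$ denotes the reference forces. The sum is bounded, so $s_r\ne0$ for small $\varepsilon$. Thus every link is present.

Let $(U^\varepsilon,A^\varepsilon)$ be matrices of displacements $(u,z)$ of $x^\varepsilon$ under the first $q+D$ loads. The strain bounds in the links give $A^\varepsilon\to0$. By (16) and Proposition 2.1, we have $\limsup\|b_i^TU^\varepsilon\|_1\le1$ for each present long bar. Pass to a subsequence along which all these rows converge. A linear map between finite-dimensional spaces has closed range, so the limits equal $b_i^TU$ for a single matrix $U$.

The $u$-component of the equilibrium equation, in which only long bars appear, is

$$
\sum_ix_i^\varepsilon\kappa_ib_i\big(\kappa_ib_i^TU^\varepsilon+h_i^TA^\varepsilon\big)=\sum_ix_i^0\kappa_i^2\,b_ib_i^TU^0 .
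$$

In the limit it becomes $K(x)U=Q$, where $x$ is the limiting design of the long bars. By Proposition 2.1, $x$ carries the loads (5) in the ground structure of section 4. It has weight at most $\lambda n$ and lacks a web bar, contrary to Proposition 4.1. □

Both exponents in Theorem 5.1 are best possible. There are fewer than $k^2$ pairs of joints, and Theorem 3.2 always provides an $O(\sqrt k)$-optimal design with $O(k)$ bars.

## 6 Concluding remarks

The instances of sections 4 and 5 have $(1+\varepsilon)$-optimal plastic designs with $O(k/\varepsilon^2)$ bars, by Remark 3.1. Their need for many bars is therefore caused by the lower-level problem. For general instances of $(\mathcal W)$, no procedure that prunes a design to $O(k)$ bars can have a constant-factor guarantee, even if it resizes the remaining bars optimally.

These are worst-case results. The examples use bars of very different volumes and, in the plane, of very different lengths. They say nothing about regular grids or about models with a minimum size for present bars.

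Some gaps remain. We do not know whether the losses $d^\eta$ and $L^\eta$ in Theorem 4.2, or the logarithmic factor in Theorem 5.1, can be removed. The second bound of Theorem 3.2 also degenerates as $m$ approaches $k$. It leaves open whether some statically determinate design is always within a factor of the optimum that depends on $d$ alone.
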